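# The Number of Straight Steps Needed to Follow the Central Path of a Stochastic Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case number of line segments needed to follow the central path of a two-stage stochastic linear program within a sufficiently wide neighborhood. Suppose there are $N$ scenarios, the block sizes are fixed, the first stage has $d\ge1$ degrees of freedom, and the length of the data is unrestricted. The number is $\Theta(N^{\lfloor d/2\rfloor+1})$ for fixed recourse, already on a network with three arcs, and $\Theta(N^{\lceil d/2\rceil})$ for simple recourse. The lower bounds hold for every prescribed width of the neighborhood, so they do not depend on the choice of barrier. If the width may depend on the constraint matrix, the number falls to $O(n\bar n)$, where $n$ is the number of variables and $\bar n$ is the largest block size. This order is attained in a range of sizes that includes $N$ proportional to both block sizes.

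## 1. Introduction

A two-stage stochastic linear program with fixed recourse and $N$ scenarios has the form

$$\begin{aligned}\min\quad & c^Tx+\sum_{k=1}^N p_kq^ky^k\\ \text{s.t.}\quad & A_0x=b_0,\\ & T^kx+Wy^k=h^k,\quad k=1,\dots,N,\\ & x\ge0,\quad y^k\ge0 .\end{aligned}\tag{1.1}$$

The matrices $A_0\in R^{m_0\times n_0}$ and $W\in R^{m_1\times n_1}$ have full row rank, and $m_0=0$ is allowed. Put
$$n=n_0+Nn_1,\qquad \bar n=\max(n_0,n_1),\qquad d=n_0-m_0 .$$
The recourse is *simple* if $W=(I,-I)$. It is *network recourse* if $W=\begin{pmatrix}E&0\\ I&I\end{pmatrix}$, where $E$ is a node-arc incidence matrix with its redundant row deleted.

Birge and Qi [6] used the block structure of (1.1) to make each iteration of Karmarkar's algorithm cheaper. Their iteration count is still $O(nL)$, where $L$ is the input length, and path following reduces it to $O(\sqrt nL)$ [12]. They also proposed a count that is linear in $N$ and independent of most of the data, for restarting after scenarios with new costs are added. For simple and network recourse they found no gain in order. We ask how small an iteration count independent of $L$ can be, and whether the type of recourse matters.

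For general linear programs, Allamigeon, Benchimol, Gaubert and Joswig [1] showed that following the logarithmic central path can take a number of segments exponential in the dimension. Allamigeon, Gaubert and Vandame [3] extended this to all self-concordant barriers, and Kaul and Végh [10] gave an elementary analysis of the example in [1]. Placed in the first stage of (1.1), these examples give $2^{\Omega(d)}$ segments, with no growth in $N$. In fixed dimension, Deza, Terlaky and Zinchenko [8] obtained total curvature linear in the number of inequalities. We know of no earlier lower bound that is superlinear in $N$ for fixed block sizes. In the other direction, Vavasis and Ye [13] showed that the central path has $O(n^2)$ curved parts, whose extent depends only on the constraint matrix.

Section 2 defines a neighborhood $\mathcal N(\eta)$ of the central path, which widens as $\eta$ decreases, and the number $S(\eta)$ of segments needed to traverse it. Sections 3 and 4 prove the following orders for fixed $n_0$, $n_1$, $d\ge 1$ and any $\eta\le1/(2n^2)$.

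| recourse | worst case of $S(\eta)$ | lower bound attained with |
|---|---|---|
| simple | $\Theta(N^{\lceil d/2\rceil})$ | $W=(1,-1)$ |
| network, or general fixed | $\Theta(N^{\lfloor d/2\rfloor+1})$ | two nodes and three arcs |

Thus two first-stage variables can already force $\Omega(N^2)$ iterations. Network recourse saves nothing, while simple recourse saves a factor $N$ exactly when $d$ is even.

Section 5 turns to the restarting problem of [6]. It shows that $S(\eta)\le\frac54n\bar n+2$ once $\eta$ is below a threshold determined by the constraint matrix. Section 6 gives special cases in which this order is attained, exactly or up to a factor $\log^2 n_1$.

The lower bounds concern algorithms whose trajectories stay in $\mathcal N(\eta)$. They do not cover potential reduction with unrestricted line searches, or combinatorial methods such as [14]. The upper bounds count the segments of a best path; the additional cost of a known algorithm is stated in Section 2.

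## 2. Path-Following Algorithms

Write (1.1) as $\min\{f^Tz: z\in P\}$, where $P=\{z\in R^n:Az=b,\ z\ge0\}$. We assume throughout that $P$ contains a positive point and that the optimal set is nonempty and bounded. Fix an optimal solution $z^*$ and an optimal dual slack vector $s^*$. On $P$,
$$\operatorname{gap}(z)=f^T(z-z^*)=s^{*T}z .$$
For $g\ge0$ let
$$P_g=\{z\in P:\operatorname{gap}(z)\le g\},\qquad \hat z_i(g)=\max\{z_i:z\in P_g\}.$$
The curve $\hat z$ is the *max central path* of Allamigeon, Dadush, Loho, Natura and Végh [2]. Its coordinates are nonnegative, nondecreasing and concave, so
$$\hat z(\lambda g)\le\lambda\hat z(g)\qquad(\lambda\ge1).\tag{2.1}$$
Define
$$\mathcal N(\eta)=\{z\in P: z\ge\eta\,\hat z(\operatorname{gap}(z))\}.\tag{2.2}$$

The usual neighborhoods are contained in sets of this form [2][3]. We recall why.

(i) Suppose $z\in P$ and a feasible dual slack $s>0$ satisfy $z_is_i\ge\omega z^Ts/n$ for all $i$. Every $z'\in P$ with no larger gap has $s_iz_i'\le s^Tz$. Hence $z\in\mathcal N(\omega/n)$.

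(ii) Suppose $z$ lies on the central path of a self-concordant barrier with parameter $\vartheta$. Every $z'\in P$ with no larger gap is within distance $4\vartheta+1$ of $z$ in the local norm [12, Theorem 2.3.4]. The unit ball of that norm lies in $P$, so $z-(z'-z)/(4\vartheta+1)\ge0$. Hence $z\in\mathcal N(1/(4\vartheta+2))$. By (2.1), all feasible points between $\omega z$ and $z/\omega$, where $0<\omega\le1$, lie in $\mathcal N(\omega^2/(4\vartheta+2))$.

For $0<\eta\le1/(2n)$, let $S(\eta)$ be the least number such that every point of $\mathcal N(\eta)$ can be joined to an optimal solution by a polygonal path in $\mathcal N(\eta)$ with at most that many segments. This is a form of the straight-line complexity of [2].

Let $a(g)\in P_g$ be the average of $n$ points that attain $\hat z_1(g),\dots,\hat z_n(g)$. Then $a(g)\ge\hat z(g)/n$. If a feasible point has gap $g$, its midpoint with $a(g)$ lies in $\mathcal N(1/(2n))$ and has gap at least $g/2$. This supplies the starting points for our lower bounds.

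**Lemma 2.1** Suppose that functions $\rho_i$ satisfy $\hat z_i\le\rho_i\le\lambda\hat z_i$, where $\lambda\ge2$. Suppose also that $B$ points divide $[0,\infty)$ into closed intervals on each of which every $\rho_i$ is convex. Then $S(\eta)\le B+2$ for $\eta\le1/(\lambda n)$.

*Proof* Let $z^0\in\mathcal N(\eta)$ have gap $g_0>0$. Let $g_1>\dots>g_l=0$ consist of the division points below $g_0$, together with $0$. Take the path through $z^0,a(g_0),\dots,a(g_l)$.

Every point of the first segment lies in $P_{g_0}$ and is at least $\eta\hat z(g_0)$. A convex combination $z$ of $a(g_j)$ and $a(g_{j+1})$ lies in $P_g$, where $g$ is the same combination of $g_j$ and $g_{j+1}$. By convexity,
$$z\ge\rho(g)/(\lambda n)\ge\eta\hat z(g)\ge\eta\hat z(\operatorname{gap}(z)).\qquad■$$

Under these hypotheses, interpolation at the division points approximates each $\hat z_i$ within a factor $\lambda$. By [2, Theorem 1.4], the algorithm of that paper then reaches an optimum from a well-centered primal-dual pair in $O(n^{1.5}(B+1)\log(\lambda n))$ iterations.

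The next lemma is the interpolation argument of [10, Lemma 7].

**Lemma 2.2** Suppose that for some $i$, $g>0$ and $\tau>1$,
$$\hat z_i(g/\tau)+\hat z_i(g\tau)/\tau<\eta\hat z_i(g).\tag{2.3}$$
Then every polygonal path in $\mathcal N(\eta)$ from gap at least $g\tau$ to gap at most $g/\tau$ has a vertex with gap in $(g/\tau,g\tau)$.

*Proof* Otherwise one segment contains points $z',z,z''$ with gaps $g/\tau,g,g\tau$. Then $z=(\tau z'+z'')/(\tau+1)$, so $z_i\le z_i'+z_i''/\tau<\eta\hat z_i(g)$. This contradicts (2.2). ■

## 3. Lower Bounds

In [1][10], each new pair of variables doubles the number of oscillations of the path. We use a group of scenarios to multiply that number by an arbitrary integer $M$. Deformed products of polygons play a similar role for the simplex method [4]. With network recourse, the last multiplication is carried out by the second-stage variables and uses no first-stage variable.

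Fix integers $r\ge0$, $M\ge1$ and $\tau\ge2$. Put $\tau_{r+1}=\tau$ and $\tau_i=2\tau_{i+1}^{2M}$ for $i=r,\dots,1$. Let
$$\ell_{ij}(u,v)=\tau_i^{\,j}u+\tau_i^{-j}v,\qquad 1\le i\le r+1,\quad 0\le j\le M .$$
For $0<g\le1$ define $U_0=g$, $V_0=1$ and
$$U_i=\min_{j\text{ even}}\ell_{ij}(U_{i-1},V_{i-1}),\qquad V_i=\min_{j\text{ odd}}\ell_{ij}(U_{i-1},V_{i-1}).\tag{3.1}$$
These are continuous nondecreasing functions of $g$. They are all at least $g$, since $\ell_{ij}(u,v)\ge u$. Define $\theta_i(g)$ by $V_{i-1}/U_{i-1}=\tau_i^{2\theta_i}$. Then
$$\ell_{ij}(U_{i-1},V_{i-1})=\sqrt{U_{i-1}V_{i-1}}\,\bigl(\tau_i^{\,j-\theta_i}+\tau_i^{\,\theta_i-j}\bigr).\tag{3.2}$$

**Lemma 3.1** There is a decreasing sequence of $M^{r+1}+1$ numbers in $[\tau_1^{-2M},1]$ along which $\theta_{r+1}$ takes values in $\{0,\dots,M\}$ of alternating parity.

*Proof* Call an interval an *$i$-step* if the values of $\theta_i$ at its ends are two consecutive members of $\{0,\dots,M\}$, in either order. The interval $[\tau_1^{-2M},1]$ splits into $M$ 1-steps.

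Consider an $i$-step with $i\le r$. By (3.2), at its even end
$$V_i/U_i=(\tau_i+\tau_i^{-1})/2>\tau_{i+1}^{2M}.$$
At its odd end the ratio is the reciprocal of this number. Thus $\theta_{i+1}$ is negative at one end and exceeds $M$ at the other. Starting from the negative end, mark the first points at which $\theta_{i+1}$ equals $0,1,\dots,M$. These delimit $M$ $(i+1)$-steps with disjoint interiors.

By induction there are $M^{r+1}$ $(r+1)$-steps with disjoint interiors. Along the ordered list of their endpoints the parity changes at least $M^{r+1}$ times, so a subsequence has the required property. ■

We now build two programs. In both, $m_0=0$, each scenario has a variable $y^-$, and the objective is the sum of these variables. This corresponds to $p_k=1/N$ and a deterministic $q$.

**Program A.** The first-stage variables are $u_1,v_1,\dots,u_r,v_r,u_{r+1}$. Write $x_{ij}=u_i$ for even $j$ and $x_{ij}=v_i$ for odd $j$. There is a scenario $(i,j)$ for each $1\le i\le r$ and $0\le j\le M$, and a scenario $(r+1,j)$ for each even $j$ in this range. Its constraint is $y^+-y^-=\delta_{ij}(x)$, where
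$$\delta_{1j}=\tau_1^{-2j}-\tau_1^{-j}x_{1j},\qquad \delta_{ij}=\ell_{ij}(u_{i-1},v_{i-1})-x_{ij}\quad(i\ge2).\tag{3.3}$$
This is simple recourse. Put $w=u_{r+1}$ and $\Omega=U_{r+1}$.

For network recourse we use the second stage
$$y+y^+-y^-=\delta(x),\qquad 0\le y\le\gamma(x),\qquad 0\le y^+,y^-\le H,\tag{3.4}$$
where $H$ is a large constant. After slacks are added, $W$ is the $4\times6$ network matrix with $E=(1,1,-1)$. Taking $\delta=\delta_{ij}$ and $\gamma=H$ gives a network version of Program A.

**Program B** ($r\ge1$). Start from the network version of Program A and delete $u_{r+1}$. In the scenarios $(r+1,j)$ use instead
$$\delta=\tau^ju_r,\qquad\gamma=\tau^{-j}v_r .\tag{3.5}$$
Let $w$ be the sum of the flows $y$ in these scenarios, and put
$$\Omega=\sum_{j\text{ even}}\min(\tau^jU_r,\tau^{-j}V_r)=\sqrt{U_rV_r}\sum_{j\text{ even}}\tau^{-|j-\theta_{r+1}|}.\tag{3.6}$$

Either program may be padded with scenarios having $\delta=1$ and $\gamma=H$. It may also be given one more first-stage variable, which has unit cost and appears in no equation. The arguments below are unaffected.

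The optimal value is $0$, attained with $x=0$. For large $H$ there is a positive feasible point with gap at least $2$. The upper bounds in the next proof show that the optimal set is bounded. We use the convention $u_0=\operatorname{gap}(z)$, $v_0=1$.

**Lemma 3.2** Let $H$ be sufficiently large and $0<\eta<1$. If $z\in\mathcal N(\eta)$ has gap $g\in(0,1]$, then each of $u_r/U_r$, $v_r/V_r$ and $w/\Omega$ lies in $[\eta/(M+1),\,r+1]$.

*Proof* On $P_g$, every scenario satisfies $-\delta\le y^-\le g$. For $i=1$ this says that $x_{1j}\le\ell_{1j}(g,1)$. For $i\ge2$, induction gives
$$x_{ij}\le\ell_{ij}(u_{i-1},v_{i-1})+g\le(i-1)\ell_{ij}(U_{i-1},V_{i-1})+g\le i\,\ell_{ij}(U_{i-1},V_{i-1}).$$
Hence $u_i\le iU_i$ and $v_i\le iV_i$. In scenario $(r+1,j)$ of Program B,
$$y\le\min(\tau^ju_r+g,\ \tau^{-j}v_r)\le(r+1)\min(\tau^jU_r,\ \tau^{-j}V_r).$$
This proves the upper bounds.

For the lower bounds, construct a point as follows. For $i\ge1$ give $u_i,v_i$ the values $U_i/(M+1)$ and $V_i/(M+1)$. Set $y=\min(\delta,\gamma)$ in the scenarios (3.5), and $y=0$ elsewhere. Let $y^+$ and $y^-$ be the positive and negative parts of $\delta-y$. These numbers are bounded for $g\le1$, so the point is feasible for large $H$.

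By homogeneity of $\ell_{ij}$, we have $y^-=0$ in all scenarios with $i\ge2$. There are at most $M+1$ scenarios with $i=1$, and each has $y^-\le g/(M+1)$. The point therefore belongs to $P_g$. By (2.2), $z$ is at least $\eta$ times this point. ■

**Theorem 3.3** Let $d\ge1$ and $0<\eta<1$. Put $e=\lceil d/2\rceil$ for the simple recourse $W=(1,-1)$, and $e=\lfloor d/2\rfloor+1$ for the network recourse (3.4). For every $N\ge2e$ there are an $\varepsilon>0$ and a program (1.1) of that type, with $n_0=d$, $N$ equally likely scenarios and deterministic $q$, with the following property. Every polygonal path in $\mathcal N(\eta)$ from gap at least $1$ to gap at most $\varepsilon$ has more than
$$\tfrac13\bigl(\lfloor N/e\rfloor-1\bigr)^e$$
segments. For paths made of polynomial arcs of degree at most $p$, the same holds with $1/(2p+1)$ in place of $1/3$.

*Proof* Take
$$r=e-1,\qquad M=\lfloor N/e\rfloor-1,\qquad\tau=\lceil10N^2/\eta^2\rceil,\qquad\varepsilon=\tau_1^{-2M}.$$
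For network recourse with even $d$ use Program B, which has $2r=d$ first-stage variables. Otherwise use Program A, which has $2r+1\in\{d-1,d\}$. At most $e(M+1)\le N$ scenarios are used, and we pad to the stated sizes.

By (3.2) and (3.6), at the gaps supplied by Lemma 3.1 the ratio $\Omega^2/(U_rV_r)$ is as follows.

| | $\theta_{r+1}$ even | $\theta_{r+1}$ odd |
|---|---|---|
| Program A | $4$ | at least $\tau^2$ |
| Program B | at least $1$ | at most $9/\tau^2$ |

By Lemma 3.2, at a point of $\mathcal N(\eta)$ with such a gap, $w^2/(u_rv_r)$ differs from this ratio by a factor of at most $(N/\eta)^2\le\tau/10$. Define
$$\Phi(z)=w^2-\tau u_rv_r\ \text{ in Program A},\qquad\Phi(z)=u_rv_r-\tau w^2\ \text{ in Program B}.$$
Then $\Phi<0$ when $\theta_{r+1}$ is even, and $\Phi>0$ when it is odd.

A path as in the statement reaches the $M^e+1$ gaps of Lemma 3.1 for the first time in decreasing order. At those points $\Phi$ alternates in sign. On one arc, $\Phi$ is a polynomial of degree at most $2p$, so the arc accounts for at most $2p+1$ of the points. ■

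For fixed $d$, each coefficient of these programs has $O(N^e\log(N/\eta))$ bits. The theorem is therefore consistent with the bound $O(\sqrt nL)$.

## 4. Matching Upper Bounds

The expected recourse function can have on the order of $N^d$ linear pieces. We obtain about half this exponent by replacing the sum that defines the gap with its largest term.

We use McMullen's upper bound theorem [11] in the following form. For fixed $D$, a polyhedron defined by $\nu$ inequalities in an affine space of dimension $D$ has $O(\nu^{\lfloor D/2\rfloor})$ vertices.

**Theorem 4.1** Let $d\ge1$ and $\eta\le1/(2n^2)$. Every program (1.1) has $S(\eta)=O(N^{\lfloor d/2\rfloor+1})$. If the recourse is simple, then $S(\eta)=O(N^{\lceil d/2\rceil})$. The constants depend only on $n_0$ and $n_1$.

*Proof* For $g\ge0$ let
$$R_g=\{z\in P:s_i^*z_i\le g\text{ for all }i\}.$$
Then $P_g\subseteq R_g\subseteq P_{ng}$. Let $K$ be the set of pairs $(x,g)$ such that $x$ is the first-stage part of a point of $R_g$.

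Once $(x,g)$ is fixed, the constraints defining $R_g$ separate by scenario. Eliminating $y^k$ from those of scenario $k$ leaves $O(1)$ inequalities in $(x,g)$. Thus $K$ is defined by $O(N)$ inequalities in the space $\{(x,g):A_0x=b_0\}$, which has dimension $d+1$. It contains no line, and it has $O(N^{\lceil d/2\rceil})$ vertices.

*General recourse.* Put $\rho_i(g)=\max\{z_i:z\in R_g\}$. By (2.1), $\hat z_i\le\rho_i\le n\hat z_i$.

If $z_i$ belongs to scenario $k$, let $\varphi_i(x,g)$ be its maximum under the constraints of $R_g$ for that scenario, with $(x,g)$ fixed. This is finite on $K$, because $R_g$ is bounded. By duality it is, on $K$, the minimum of $O(1)$ affine functions. We take these to be distinct on the $(d+1)$-dimensional space. If $z_i$ is a first-stage variable, let $\varphi_i$ be that variable.

The hypograph of $\rho_i$ is the projection onto $(g,t)$ of the pointed polyhedron
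$$J_i=\{(x,g,t):(x,g)\in K,\ t\le\varphi_i(x,g)\}.$$
Every breakpoint of $\rho_i$ is therefore the $g$-coordinate of a vertex of $J_i$. At such a vertex $t=\varphi_i(x,g)$, and there are two cases.

(a) Exactly one of the affine functions is active. Then $(x,g)$ is a vertex of $K$. There are $O(N^{\lceil d/2\rceil})$ such pairs for all $i$ together.

(b) At least two are active. Setting two of them equal to $t$ defines an affine space of dimension $d$. The corresponding face of $J_i$ has $O(N^{\lfloor d/2\rfloor})$ vertices. There are $O(1)$ such faces for each of the $n=O(N)$ coordinates.

The $\rho_i$ thus have $O(N^{\lfloor d/2\rfloor+1})$ breakpoints altogether, and Lemma 2.1 applies.

*Simple recourse.* Each second-stage equation involves one pair $(y^+,y^-)$. Let $\sigma$ be the larger of the two entries of $s^*$ for this pair. We have $\sigma>0$, since otherwise the optimal set would be unbounded.

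Define an affine map $\Lambda:K\to R^n$ as follows. It keeps $x$. In each pair it gives the value $g/\sigma$ to a fixed member whose dual slack is $\sigma$, and it determines the other member from the equation.

If $z\in R_g$ has first-stage part $x$, then $\Lambda(x,g)$ is obtained from $z$ by adding a common number in $[0,g/\sigma]$ to the two members of each pair. Consequently $\Lambda(x,g)\ge z$ and $\Lambda(x,g)\in P_{2ng}$. The functions
$$\rho_i(g)=\max\{\Lambda_i(x,g):(x,g)\in K\}$$
therefore satisfy $\hat z_i\le\rho_i\le2n\hat z_i$. As $\Lambda$ is affine, all their breakpoints come from vertices of $K$. Lemma 2.1 completes the proof. ■

Theorems 3.3 and 4.1 together give the table in Section 1.

## 5. Consequences for Approximations

Approximation schemes add scenarios to a program that has already been solved. Birge and Qi [6, Theorem 5.1] consider the case in which only $q$ is random. They count $O(nL')$ iterations for the restart, where the length $L'$ excludes the costs of the old scenarios.

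For their fixed-step algorithm this count fails if the final accuracy must distinguish the optimal vertex from the others. Take $c=0$, $x_1+x_2=x_3+x_4=1$ and $y^k=x$. Let the old scenario have $q^1=(1,0,1+2^{-\ell},0)$, and add $q^2=(0,2,0,1)$ with probability $1/2$. The new gap is $(x_2+2^{-\ell}x_3)/2$. Near the old optimum $x_2\ge1/2$, whereas a point better than the second-best vertex has $x_2<2^{-\ell}$. A Karmarkar step with $\alpha=1/4$ changes each coordinate by a bounded factor. Hence $\Omega(\ell)$ steps are needed, although $n$ and $L'$ are constant.

The central path itself, however, does admit a count linear in $N$ and independent of the costs. This remains true for random $h^k$, and for random $T^k$ with short entries. The starting point must lie in the neighborhood.

A *circuit* of $A$ is a nonzero vector of $\ker A$ with minimal support. Let $\kappa$ be the largest ratio of the absolute values of two nonzero entries of a circuit. Every $w\in\ker A$ is a *conformal* sum of at most $n$ circuits, meaning that each nonzero entry of a summand has the sign of the corresponding entry of $w$ (see [9]).

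**Theorem 5.1** If $\eta\le1/(2n^3\kappa^2)$, then
$$S(\eta)\le dn+\tfrac14(n_0^2+Nn_1^2)+2\le\tfrac54n\bar n+2.\tag{5.1}$$
If $A$ is integral, and $\Delta\ge1$ bounds in absolute value the entries of $A_0$ and all minors of the matrices $(W\ T^k)$, then $\kappa\le n_0!\,\Delta^{n_0+1}$, independently of $N$.

*Proof* Step 1 is a circuit estimate of the kind used in [7]. The two-stage structure enters in Step 2.

*Step 1: an approximation to $\hat z$.* Let $\alpha_1>\dots>\alpha_a$ be the distinct positive entries of $z^*$, and let $\beta_1<\dots<\beta_b$ be those of $s^*$. By complementarity, $a+b\le n$. Put $\alpha_0=\infty$, $\beta_0=0$ and $g/0=\infty$. The cones
$$C(j,l)=\{w\in\ker A:\ w_i\ge0\text{ if }z_i^*<\alpha_j,\quad w_i=0\text{ if }s_i^*>\beta_l\}$$
increase with $j$ and $l$. Call $i$ *free* at $(j,l)$ if $z_i^*\ge\alpha_j$ or some $w\in C(j,l)$ has $w_i>0$. No index is free at $(0,0)$, because the optimal set is bounded. Let
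$$\mu_i(g)=\max\{\min(\alpha_j,g/\beta_l): i\text{ is free at }(j,l)\},$$
where an empty maximum is $0$. We claim that
$$\mu_i(g)/(n\kappa)\le\hat z_i(g)\le(1+n\kappa)\mu_i(g).\tag{5.2}$$

Suppose $i$ is free at $(j,l)$. If $z_i^*\ge\alpha_j$, then $\hat z_i(g)\ge\alpha_j$. Otherwise conformal decomposition gives a circuit $w\in C(j,l)$ with $w_i>0$. Scale it so that $\|w\|_\infty=1$, and put $t=\min(\alpha_j,g/\beta_l)/n$. Then $z^*+tw\in P_g$, and its $i$th coordinate is at least $t/\kappa$. This proves the left inequality.

For the right inequality, let $z\in P_g$ and decompose $z-z^*$ conformally. Consider a summand $w$ with $w_i>0$. Let $\alpha_j$ be the least entry of $z^*$ on the negative support of $w$, with $j=0$ if that support is empty. Let $\beta_l$ be the largest entry of $s^*$ on the support of $w$. Then $w\in C(j,l)$.

If $j\ge1$, conformity shows that some nonzero entry of $w$ has absolute value at most $\alpha_j$. If $l\ge1$, some entry lies in $(0,g/\beta_l]$. Hence $w_i\le\kappa\mu_i(g)$. Since also $z_i^*\le\mu_i(g)$, (5.2) follows.

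Call $(j,l)$, with $j,l\ge1$, a *corner* of $i$ if $i$ is free at $(j,l)$ but at neither $(j-1,l)$ nor $(j,l-1)$. Only minimal pairs matter in the definition of $\mu_i$, and those with $j=0$ or $l=0$ contribute affine functions. Thus all $\mu_i$ are convex between consecutive products $\alpha_j\beta_l$ taken over corners. By Lemma 2.1, with $\rho_i=(1+n\kappa)\mu_i$ and $\lambda=2n^2\kappa^2$, it remains to count the distinct corners.

*Step 2: counting corners.* Let $X(j,l)$ be the projection of $C(j,l)$ onto the first-stage coordinates. Its dimension lies between $0$ and $d$ and is nondecreasing in $j$ and $l$. Call $(j,l)$, with $j,l\ge1$, a *jump* if this dimension exceeds that at $(j-1,l)$ or that at $(j,l-1)$. There are at most $d(a+b)\le dn$ jumps.

Regard $x,y^1,\dots,y^N$ as blocks, and let $(j,l)$ be a corner of $i$ that is not a jump. We show that, within the block containing $i$, the value $\alpha_j$ occurs in $z^*$ and the value $\beta_l$ occurs in $s^*$.

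Suppose not. Then one of $C(j-1,l)$ and $C(j,l-1)$, say $C'$, imposes the same restrictions on this block as $C(j,l)$. Its projection $X'$ has the same linear span as $X(j,l)$, because $(j,l)$ is not a jump. Since $(j,l)$ is a corner, $z_i^*<\alpha_j$. Hence some $w\in C(j,l)$ has $w_i>0$, while coordinate $i$ vanishes on $C'$.

Choose $w'\in C'$ whose projection is in the relative interior of $X'$. For small $t>0$, some $w''\in C'$ has the same first-stage part as $w'+tw$. Replace the block of $w''$ containing $i$ by the corresponding block of $w'+tw$. The first-stage parts agree, so the result is in $\ker A$. It satisfies all restrictions of $C'$, and its $i$th coordinate is positive. This is a contradiction.

By complementarity, a block with $\nu$ coordinates therefore supplies at most $\nu^2/4$ corners that are not jumps. This proves (5.1).

*Step 3: the bound on $\kappa$.* Let $(x,y^1,\dots,y^N)$ be a circuit. If $x=0$, it is a circuit of one copy of $W$, and its ratios are at most $\Delta$.

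If $x\ne0$, minimality implies that the columns of $W$ on the support of each $y^k$ are independent. Extend them to a basis $B_k$. By Cramer's rule, each entry of $y^k$ is an integral linear form in $x$, with coefficients bounded by $\Delta$, divided by $\det B_k$. The equations $A_0x=0$ and the vanishing of the entries outside the support determine $x$ up to scale. We may therefore take $x$ integral, with entries bounded by $(n_0-1)!\,\Delta^{n_0-1}$. All nonzero entries of the circuit then have absolute value between $1/\Delta$ and $n_0!\,\Delta^{n_0}$. ■

For fixed block sizes and bounded integral matrices, $O(N)$ segments thus suffice with $\eta$ of order $N^{-3}$, whatever the $h^k$, $q^k$ and $p_k$. At this width, the superlinear growth in Theorem 3.3 is caused by the long entries of the $T^k$.

## 6. Special Cases

Two families show that (5.1) leaves little room for improvement. In both, $A$ does not depend on $\eta$, so $\eta$ may be taken below the threshold of Theorem 5.1. Both have optimal value $0$, a bounded optimal set, and positive feasible points of arbitrarily large gap.

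### (1) Matrices with entries $0,\pm1$

**Theorem 6.1** Let $n_0=d\ge2$, let $n_1$ be a multiple of $4$, and let $Nn_1\ge4d^2$. For every $0<\eta\le1/(2n)$ there is a program (1.1), with all entries of $W$ and the $T^k$ in $\{0,\pm1\}$, such that $S(\eta)\ge(d-1)Nn_1/16$.

*Proof* Let each scenario consist of $n_1/4$ units of the form
$$y+y^+-y^-=\delta(x),\qquad y+y'=\gamma(x).$$
Only $y^-$ has a cost, which we state with the probability included. There are $G=Nn_1/4$ units in all. Put $M=G-\binom d2$, so that $M\ge G/2\ge d$. Index $x$ by residues modulo $d$, let $t_j=2^{j+1}$, and choose an integer $\tau$ with $\tau^2>8M/\eta$.

For $j=1,\dots,M$, use a unit with $\delta=\tau^{-t_j}-x_{j\bmod d}$, $\gamma=1$ and cost $\tau^{-t_j}$. For each unordered pair of distinct residues $a,a'$, use a unit with $\delta=x_a$, $\gamma=x_{a'}$ and cost $1$.

On $P_g$ we have
$$x_a\le X_a(g):=\min_{j\equiv a}(\tau^{t_j}g+\tau^{-t_j}),$$
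and $X_a(g)\ge g$. Conversely, $x=X(g)/M$ extends to a point of $P_g$ with $y=\min(x_a,x_{a'})$ in every pair unit. Writing $F=\min(X_a,X_{a'})$, we conclude that the flow $y$ in that unit satisfies
$$F/M\le\hat y\le2F.$$
At $g=\tau^{-2\theta}$ we have $F(g)=\sqrt g\,(\tau^D+\tau^{-D})$, where $D$ is the distance from $\theta$ to $\{t_j:j\equiv a\text{ or }a'\}$.

Take $1\le j<j'\le M$ with $j'-j<d$, and let $a,a'$ be their residues. Then $t_j$ and $t_{j'}$ are consecutive members of this set. Let $\theta=2^j+2^{j'}$ be their midpoint. Moving $\theta$ by $1$ in either direction decreases $D$ by $1$. Hence
$$F(g/\tau^2)\le2F(g)/\tau^2,\qquad F(g\tau^2)\le2F(g).$$
So (2.3) holds with $\tau^2$ in place of $\tau$.

The midpoints are distinct even integers, so the intervals in Lemma 2.2 are disjoint. Their number is $(d-1)(M-d/2)\ge(d-1)G/4$. ■

This matches (5.1) when, in addition, $n_1=O(n_0)$. An example is $N=n_1=2n_0$ with $n_0$ even, which is of the kind used for comparisons in [6]. There the worst case is $\Theta(n^{1.5})$ for $\eta$ below the threshold.

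### (2) Random costs only

**Theorem 6.2** Let $m\ge2$ be a power of $2$. There is a matrix $W$ with entries $0,\pm1$ and $n_1=O(m\log m)$ columns with the following property. For every $N$ and every $0<\eta\le1/(2n)$, some program with this $W$, with $n_0=1$, and with deterministic $T$ and $h$ has $S(\eta)\ge Nm^2$.

*Proof* Take $T=0$, $c=1$ and an integer $\tau>4m^2/\eta$. Each scenario has nonnegative inputs $a_1,\dots,a_m$ and $b_1,\dots,b_m$. Impose $a_j\le\tau^{2j}$ by means of slacks. In scenario $k$, give $b_l$ the cost $\beta_{kl}=\tau^{2m(km+l)}$, probability included. All other second-stage costs are zero.

Batcher's network [5] merges two sorted lists of length $m$ using $O(m\log m)$ comparators in depth $\log_2(2m)$. Attach the inputs to this network. Represent a comparator with input variables $u,v$ by four new nonnegative variables and the equations
$$u=y+y',\qquad v=y+y'',\qquad \bar y=y+y'+y''.$$
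Its lower output is $y\le\min(u,v)$, and its upper output is $\bar y\le2\max(u,v)$. The choice $y=\min(u,v)$ gives $\bar y=\max(u,v)$.

Let $Y(g)$ be the value of an output of the exact merging network on the inputs $\tau^{2j}$ and $g/\beta_{kl}$. Let $z_i$ be the corresponding variable of scenario $k$. Induction on the depth gives $\hat z_i(g)\le2mY(g)$. Running exact comparators on $1/m$ times these inputs costs $g$, so $\hat z_i(g)\ge Y(g)/m$.

Fix $j,k,l$ and put $g=\tau^{2j}\beta_{kl}$. For $g'\in[g/\tau,g\tau]$, all inputs other than $\tau^{2j}$ and $g'/\beta_{kl}$ stay outside $[\tau^{2j-1},\tau^{2j+1}]$. One output therefore equals $\min(\tau^{2j},g'/\beta_{kl})$ throughout this interval. For that output,
$$\hat z_i(g/\tau)+\hat z_i(g\tau)/\tau\le4m\tau^{2j-1}<\eta\tau^{2j}/m\le\eta\hat z_i(g).$$
The $Nm^2$ values of $g$ are distinct even powers of $\tau$, so Lemma 2.2 gives the result. ■

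Here $Nm^2=\Omega(n\bar n/\log^2n_1)$. Under the hypotheses of [6, Theorem 5.1], therefore, the dependence of (5.1) on $N$ is exact. Its dependence on $n_1$ can be improved by at most a factor of order $\log^2n_1$, even when the scenarios are uncoupled.
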